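\documentclass{article}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{booktabs}

\newcommand{\bX}{\mathbf{X}}
\newcommand{\hX}{\hat{\mathbf{X}}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\stmt}[1]{\par\medskip\noindent\textbf{#1}}

\title{Elementary Recovery Guarantees for Binary Matrix Completion with Nonconvex Regularizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In positive and unlabeled (PU) matrix completion, a binary matrix must be estimated from a random sample of its ones. Liu and Shan stated an error bound for a weighted least squares model with nonconvex regularizers. They adopt a setting in which the nuclear norm of the target is at most a constant $t$. We prove their bound in that setting in three lines, with constant $8t$, by comparing the solution with the zero matrix. The proof is deterministic and covers every regularizer and every regularization parameter. We also show that the constant must grow linearly in $t$, so the bound is false if its constant is read as absolute over all binary targets. Furthermore, after correcting the weight in the loss and tuning the regularizer, we prove a finer bound that does have an absolute constant. It gives the announced rate for dense targets of bounded rank and aspect ratio, and Hoeffding's inequality is the only concentration result it needs.
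\end{abstract}

\noindent Binary matrix completion, PU learning, Nonconvex regularizers, Recovery error

\section{Introduction}
Matrix completion asks for a structured matrix when only some of its entries are known \cite{CR}. In recommender systems and link prediction the entries are often single bits \cite{DPBW}, and frequently only the ones are ever recorded. A zero in the data may then be either a true zero or a missed one. Hsieh, Natarajan and Dhillon \cite{HND} formulated this problem as PU matrix completion and analyzed it under a nuclear norm constraint.

Liu and Shan \cite{LS} replaced the constraint by a nonconvex regularizer. Their main recovery theorem \cite[Theorem 2]{LS} says that the solution $\hX$ of their model satisfies, with probability at least $1-\alpha$,
\begin{equation}\label{claim}
\frac{\|\hX-\bM\|_F^2}{mn}\le\frac{C}{\delta^2}\left(\sqrt{\frac{\log(2/\alpha)}{mn}}+b\right),
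\qquad b=\frac{\sqrt m+\sqrt n+\sqrt[4]{s}}{mn}.
\end{equation}
Here $\bM\in\{0,1\}^{m\times n}$ is the target, $s$ is its number of ones, and $\delta$ is the sampling rate.

The meaning of $C$ needs care. The theorem calls it absolute and lists no hypothesis on $\bM$. However, \cite{LS} declares that it works in the ``basic setting'' of \cite{HND}, where $\|\bM\|_*\le t$ for a constant $t$ independent of $m$ and $n$. If this hypothesis is dropped, \eqref{claim} is false and cannot be proved. If it is kept, \eqref{claim} has a very short proof.

This paper contributes the following:
\begin{itemize}
\item \emph{We prove \eqref{claim} with $C=8t$ for the unmodified model of \cite{LS}, with no condition on its regularization parameters. The inequality holds for every sample, and the proof uses no probability (Theorem 1).}
\item \emph{We show that no estimator satisfies \eqref{claim} with $C=o(t)$. Thus Theorem 1 is the strongest true form of \eqref{claim} in terms of $t$, up to a numerical factor (Theorem 2).}
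\item \emph{For a corrected weight and suitable parameters, we give a short proof of a finer bound. In it the constant is absolute and $t$ multiplies only the term $b$. Alternatively, $t$ can be replaced by the rank (Theorem 3 and Corollary 1).}
\end{itemize}

Section 2 reviews earlier work. Section 3 sets up the model and proves \eqref{claim}. Section 4 develops the finer bound, and Section 5 concludes. The remaining proofs are in the appendices. The convergence theorem for the algorithm of \cite{LS} is a separate statement, which we do not treat.

\textbf{Notation}: Matrices are set in bold capitals. The singular values of $\bX$ are $\sigma_1(\bX)\ge\sigma_2(\bX)\ge\cdots$, continued by zeros. We write $\|\bX\|_F$, $\|\bX\|_*$ and $\|\bX\|_2$ for the Frobenius, nuclear and spectral norms, and $\langle\bX,\bZ\rangle=\sum_{i,j}X_{ij}Z_{ij}$. Logarithms are natural, and $0<\alpha<1$.

\section{Related work}
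The closest earlier analysis is \cite{HND}, whose bounds have the shape of \eqref{claim} with an explicit factor $t$ in front of $b$. It rests on a uniform deviation inequality over a nuclear norm ball. For the weighted loss it also uses a result on learning with noisy labels \cite{NDRT}. The paper \cite{LS} invokes the same result and defers the proof of \eqref{claim} to an appendix. That appendix is absent from the version available to us, so we make no claim about its contents. We know of no other proof of \eqref{claim}, and our arguments use no result of \cite{LS,HND,NDRT}.

The devices we use are classical. Comparing a regularized minimizer with zero is a routine first estimate in learning theory \cite{SC}. Our observation is that, for binary targets, this estimate already implies all of \eqref{claim}.

The finer bound follows the pattern of Koltchinskii, Lounici and Tsybakov \cite{KLT}, who compare objective values and control the noise by trace duality. Splitting the error with a low-rank projection is familiar from \cite{KLT,NW}. The role of the capped $\ell_1$ function in the study of global minimizers with concave penalties is taken from Zhang and Zhang \cite{ZZ}. Error bounds for nonconvex spectral penalties in other observation models appear in \cite{GG}. The net argument is standard \cite{V}, as is the passage to a fixed sample size by conditioning \cite{JLR}. The weight $1-\delta/2$ comes from \cite{NDRT,HND}.

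\section{Problem formulation}
Let $\Omega_1$ be the set of positions of the ones of $\bM\in\{0,1\}^{m\times n}$, so that $s=|\Omega_1|$. We observe a subset $\Omega\subseteq\Omega_1$, with indicator matrix $\bA$. For $0<\delta\le1$ we allow both usual meanings of sampling at rate $\delta$. In \emph{fixed-size sampling}, $\delta s$ is an integer and $\Omega$ is a uniform subset of that size. In \emph{independent sampling}, each element of $\Omega_1$ is kept independently with probability $\delta$.

The model of \cite{LS} minimizes, over $\bX\in\{0,1\}^{m\times n}$,
\begin{equation}\label{model}
\begin{gathered}
F(\bX)=L_\omega(\bX)+\lambda r_n(\bX),\\
L_\omega(\bX)=\omega\sum_{(i,j)\in\Omega}(X_{ij}-1)^2+(1-\omega)\sum_{(i,j)\notin\Omega}X_{ij}^2 .
\end{gathered}
\end{equation}
Here $\lambda\ge0$, and the regularizer has the form
\begin{equation}\label{reg}
r_n(\bX)=\sum_{i>\nu}r(\sigma_i(\bX)),
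\end{equation}
where $\nu\ge0$ is an integer and $r$ is nondecreasing and concave on $[0,\infty)$ with $r(0)=0$. This includes the truncated nuclear norm (TNN), the capped $\ell_1$ penalty and the log-sum penalty (LSP) used in \cite{LS}; see Table~\ref{tab}. The weight is $\omega=\delta/2$ in \cite{LS} and $\omega=1-\delta/2$ in \cite{HND}. The recovery error is $R(\bX)=\|\bX-\bM\|_F^2/(mn)$.

The next theorem covers both weights. It applies to every minimizer of \eqref{model}, whether over binary or over real matrices, since the zero matrix is feasible in both cases.

\stmt{Theorem 1} (Main Result 1). \textit{Let $\|\bM\|_*\le t$ and $\delta/2\le\omega\le1-\delta/2$. For every $\Omega\subseteq\Omega_1$ and every $\alpha$, each real matrix $\hX$ with $F(\hX)\le F(\mathbf 0)$ satisfies \eqref{claim} with $C=8t$.}

\medskip\noindent\textit{Proof.} Both weights in $L_\omega$ are at least $\delta/2$, and $r_n\ge0=r_n(\mathbf 0)$. Moreover, $\|\bA-\bM\|_F^2\le s$. Hence
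\begin{gather*}
\tfrac{\delta}{2}\|\hX-\bA\|_F^2\le F(\hX)\le F(\mathbf 0)=\omega|\Omega|\le s,\\
\|\hX-\bM\|_F^2\le2\|\hX-\bA\|_F^2+2\|\bA-\bM\|_F^2\le 6s/\delta,\\
s=\|\bM\|_F\cdot\|\bM\|_F\le t\sqrt{mn}.
\end{gather*}
So $R(\hX)\le6t/(\delta\sqrt{mn})$. This implies \eqref{claim} with $C=8t$, because $\delta\le1$ and $\sqrt{\log(2/\alpha)}>3/4$. \hfill$\square$

\medskip
The proof gives away very little: the factor $t$ is needed both for the model of \cite{LS} and for any other method.

\stmt{Theorem 2}. \textit{Let $\delta=1/2$.}
\begin{itemize}
\item[(i)] \textit{Let $m=n$ be even and let $\bM$ be the all-ones matrix, which has rank one and nuclear norm $t=n$. Use fixed-size sampling and $\omega=\delta/2$. Whatever $\lambda$ and $r_n$ are, every binary or real minimizer of \eqref{model} has $R(\hX)>1/12$. Consequently, \eqref{claim} with $\alpha=1/2$ requires $C\ge t/204$.}
\item[(ii)] \textit{Let $m=1$ and $t=\sqrt n$, so that every binary target has $\|\bM\|_*\le t$. Use independent sampling and $\alpha=1/12$. If an estimator of any kind satisfies \eqref{claim} with probability at least $1-\alpha$ for every target, then $C\ge t/240$.}
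\end{itemize}
The proof is given in Appendix A.

\section{A finer recovery guarantee}
Theorem 1 also shows how little \eqref{claim} says when $C$ absorbs $t$, since even the zero matrix satisfies it. Indeed, a binary matrix with $\|\bM\|_*\le t$ has at most $t^2$ ones. In this section we prove a bound that remains informative for dense targets. Theorem 2(i) rules out the weight $\delta/2$ for this purpose, so from now on
\[
\omega=1-\frac\delta2,\qquad N=m+n,\qquad h=\log\frac1\alpha,\qquad\eps=\sqrt{8N},\qquad\tau=\frac\eps\delta .
\]

\subsection{Basic identity}
Put $\bE=\bA-\delta\bM$. For $x,a\in\{0,1\}$, the loss of one entry is
\[
\omega a(1-x)+(1-\omega)(1-a)x=\omega a+x(\delta/2-a).
\]
Let $\bX$ be binary and $\bD=\bX-\bM$. Then $D_{ij}(1-2M_{ij})=D_{ij}^2$, and therefore
\begin{equation}\label{id}
L_\omega(\bX)-L_\omega(\bM)=\sum_{i,j}D_{ij}\Big(\frac\delta2-\delta M_{ij}-E_{ij}\Big)=\frac\delta2\|\bD\|_F^2-\langle\bE,\bD\rangle .
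\end{equation}
Thus the excess loss is the squared error, scaled by $\delta/2$, minus a term linear in the noise.

\subsection{Two inequalities}
The first lemma bounds the noise term by norms of $\bD$. The second bounds the nuclear norm of $\bD$ by a quantity that a concave regularizer can pay for. They are proved in Appendices B and C.

\stmt{Lemma 1}. \textit{Under either sampling scheme, with probability at least $1-\alpha$, all $\bD\in\mathbb R^{m\times n}$ satisfy}
\[
\langle\bE,\bD\rangle\le\eps\|\bD\|_*+4\sqrt h\,\|\bD\|_F .
\]

\stmt{Lemma 2}. \textit{Let $\Phi(\bX)=\sum_i\min(\sigma_i(\bX),\tau)$. For all $\bX,\bM\in\mathbb R^{m\times n}$,}
\[
\|\bX-\bM\|_*\le\frac{\|\bX-\bM\|_F^2}{4\tau}+\Phi(\bX)+\Phi(\bM).
\]

\subsection{The whole bound}
Together with \eqref{id}, the lemmas reduce the requirements on the regularizer to an inequality at the single point $\tau$.

\stmt{Theorem 3} (Main Result 2). \textit{Let $\bM$ be any binary matrix, and suppose that $\lambda r(\tau)\ge\eps\tau$. Under either sampling scheme, with probability at least $1-\alpha$, every binary $\hX$ with $F(\hX)\le F(\bM)$ satisfies}
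\begin{equation}\label{fine}
\|\hX-\bM\|_F^2\le\frac{16\lambda r_n(\bM)}{\delta}+\frac{128\nu N+256h}{\delta^2}.
\end{equation}
\textit{In particular, this holds for every minimizer of \eqref{model} over binary matrices.} The proof is given in Appendix D.

\begin{table}[t]
\centering
\caption{The three regularizers, and parameter choices for Corollary 1. The parameter $\mu$ is a nonnegative integer for TNN and a positive number otherwise.}
\label{tab}
\small
\begin{tabular}{lllll}
\toprule
 & $r(x)$ & $\nu$ & Choice (a) & Choice (b)\\
\midrule
TNN & $x$ & $\mu$ & $\mu\le t/\sqrt N,\ \lambda=\eps$ & $\mu=q,\ \lambda\ge\eps$\\
capped $\ell_1$ & $\min(x,\mu)$ & $0$ & $\mu\ge\tau,\ \lambda=\eps$ & $\mu\le\tau,\ \lambda=\eps\tau/\mu$\\
LSP & $\log(1+x/\mu)$ & $0$ & $\mu\ge\tau,\ \lambda=2\eps\mu$ & $\mu\le1,\ \lambda=\eps\tau/r(\tau)$\\
\bottomrule
\end{tabular}
\end{table}

\stmt{Corollary 1}. \textit{Let $\hX$ minimize \eqref{model} over binary matrices, with $\omega=1-\delta/2$ and any regularizer in Table~\ref{tab}. Each of the following holds with probability at least $1-\alpha$.}
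\begin{itemize}
\item[(a)] \textit{If $\|\bM\|_*\le t$ and the parameters follow choice (a), then}
\[
R(\hX)\le\frac{256}{\delta^2}\left(\sqrt{\frac{\log(1/\alpha)}{mn}}+t\,\frac{\sqrt m+\sqrt n}{mn}\right).
\]
\textit{When $\nu=0$, the factor $\delta^2$ may be replaced by $\delta$.}
\item[(b)] \textit{If $\rank\bM\le q$ and the parameters follow choice (b), then}
\[
R(\hX)\le\frac{256}{\delta^2}\left(\sqrt{\frac{\log(1/\alpha)}{mn}}+q\,\frac{m+n}{mn}\right).
\]
\end{itemize}
The proof is given in Appendix E.

Part (a) implies \eqref{claim} with an absolute constant and with $tb$ in place of $b$, which is the form used in \cite{HND}. Part (b) implies \eqref{claim} itself with $C=1024\,q\sqrt\kappa$, where $\kappa=\max(m/n,n/m)$, because $m+n\le2\sqrt{\kappa mn}$. The rate $\mathcal O(1/(\delta^2\sqrt{mn}))$ announced in \cite{LS} therefore holds for all targets of bounded rank and aspect ratio, however dense they are.

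\section{Conclusion}
Under the nuclear norm assumption of its setting, the recovery bound of Liu and Shan follows from one comparison with the zero matrix. The resulting constant $8t$ has the best possible order, and without the assumption the bound fails. With the weight $1-\delta/2$ and tuned parameters, a comparison with the target gives a finer bound for all three nonconvex regularizers.

Two questions are left open. We have not optimized the power of $\delta$ in Theorem 3. That theorem also concerns the binary program, and it would be useful to have a comparable guarantee for the real-valued output of a proximal algorithm.

\appendix
\section{Proof of Theorem 2}
(i) Define a norm by $\|\bZ\|_w^2=\frac14\sum_{\Omega}Z_{ij}^2+\frac34\sum_{\Omega^c}Z_{ij}^2$. Since $|\Omega|=n^2/2$,
\[
\|\hX-\bA\|_w^2\le F(\hX)\le F(\mathbf 0)=n^2/8,\qquad\|\bM-\bA\|_w^2=3n^2/8 .
\]
The triangle inequality gives $\frac34\|\hX-\bM\|_F^2\ge\|\hX-\bM\|_w^2\ge(\sqrt3-1)^2n^2/8$. Hence $R(\hX)\ge(\sqrt3-1)^2/6>1/12$. The right side of \eqref{claim} is at most $4C(\sqrt{\log4}+3)/n\le17C/n$, so $C\ge n/204$.

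(ii) Clipping the entries of the estimate to $[0,1]$ does not increase its error, so we may assume $R(\hX)\le1$. The right side of \eqref{claim} is at most $4C(\sqrt{\log24}+3)/\sqrt n\le20C/t$. Thus $\mathbb E R(\hX)\le20C/t+1/12$ for every target.

Now draw $\bM$ uniformly from $\{0,1\}^{1\times n}$. The pairs $(M_{1j},A_{1j})$ are independent, and $A_{1j}=0$ with probability $3/4$. Given any $\bA$ with $A_{1j}=0$, the bit $M_{1j}$ equals one with probability $1/3$, so its conditional variance is $2/9$. Hence $\mathbb E R(\hX)\ge\frac34\cdot\frac29=\frac16$, and $C\ge t/240$. \hfill$\square$

\section{Proof of Lemma 1}
We use Hoeffding's inequality \cite[Theorem 2]{H}: if $\xi_i$ are independent, have mean zero, and lie in intervals of lengths $c_i$ with $\sum c_i^2\le1$, then $P(\sum\xi_i>x)\le e^{-2x^2}$ for $x>0$.

Let $k=\lfloor h/N\rfloor+1$ and
\[
S=\max\big\{\langle\bE,\bU\bV^\top\rangle:\ \bU\in\mathbb R^{m\times k},\ \bV\in\mathbb R^{n\times k},\ \|\bU\|_2\le1,\ \|\bV\|_F\le1\big\}.
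\]
Then $S=\max_{\bU}\|\bE^\top\bU\|_F$. Taking for $\bU$ the leading left singular vectors of $\bE$, padded by zero columns if necessary, gives $S^2\ge\sum_{i\le k}\sigma_i(\bE)^2$.

In the unit ball of a $p$-dimensional normed space, a maximal $\frac14$-separated set is a $\frac14$-net. It has at most $9^p$ points, since the open balls of radius $\frac18$ around them are disjoint and lie in a ball of radius $\frac98$. Choose such nets for $\bU$ and for $\bV$; they give at most $9^{kN}$ pairs. Moving a maximizing $\bU$, and then $\bV$, to its net loses at most $S/4$ each time. So some pair of net points has $\langle\bE,\bU\bV^\top\rangle\ge S/2$.

Under independent sampling the $E_{ij}$ are independent, have mean zero, and lie in intervals of length one. Also $\|\bU\bV^\top\|_F\le1$. Hoeffding's inequality with $x=\sqrt{2kN}$ and a union bound give
\[
P(S^2>8kN)\le9^{kN}e^{-4kN}.
\]
Fixed-size sampling is independent sampling conditioned on $|\Omega|=\delta s$. This value is the mode of the binomial distribution, so its probability is at least $1/(s+1)\ge2^{-N}$. In both schemes, therefore,
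\[
P(S^2>8kN)\le(18e^{-4})^{kN}\le e^{-kN}\le\alpha .
\]

Suppose that $S^2\le8kN$, and let $\bE'$ consist of the first $k-1$ terms of the singular value decomposition (SVD) of $\bE$. Then $\|\bE-\bE'\|_2=\sigma_k(\bE)\le S/\sqrt k\le\eps$. If $k=1$, then $\bE'=\mathbf 0$. Otherwise $\|\bE'\|_F^2\le8kN\le16(k-1)N\le16h$. The lemma follows from
\[
\langle\bE,\bD\rangle\le\|\bE-\bE'\|_2\|\bD\|_*+\|\bE'\|_F\|\bD\|_F. \tag*{$\square$}
\]

\section{Proof of Lemma 2}
Write $\bX=\bX'+\bX''$, where $\bX'$ collects the terms of the SVD whose singular values exceed $\tau$. Write $\bM=\bM'+\bM''$ in the same way. With $p=\rank\bX'+\rank\bM'$,
\[
\Phi(\bX)+\Phi(\bM)=p\tau+\|\bX''\|_*+\|\bM''\|_* .
\]
Let $\bD=\bX-\bM$, and let $\bP$ be the orthogonal projection onto the column space of $\bX'-\bM'$. Then $\bD=\bP\bD+(\mathbf I-\bP)(\bX''-\bM'')$ and $\rank(\bP\bD)\le p$. Hence
\[
\|\bD\|_*\le\sqrt p\,\|\bD\|_F+\|\bX''\|_*+\|\bM''\|_* .
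\]
Finally, $\sqrt p\,\|\bD\|_F\le\|\bD\|_F^2/(4\tau)+p\tau$. \hfill$\square$

\section{Proof of Theorem 3}
Since $r$ is concave and nondecreasing with $r(0)=0$, the hypothesis gives $\lambda r(x)\ge\eps\min(x,\tau)$ for all $x\ge0$. Thus $\eps\Phi(\bX)\le\lambda r_n(\bX)+\nu\eps\tau$ for every $\bX$.

Work on the event of Lemma 1, and put $d=\|\hX-\bM\|_F$. By \eqref{id}, the inequality $F(\hX)\le F(\bM)$, and the two lemmas,
\begin{align*}
\frac\delta2d^2&\le\langle\bE,\hX-\bM\rangle+\lambda r_n(\bM)-\lambda r_n(\hX)\\
&\le4\sqrt h\,d+\frac\delta4d^2+\eps\Phi(\hX)+\eps\Phi(\bM)+\lambda r_n(\bM)-\lambda r_n(\hX)\\
&\le4\sqrt h\,d+\frac\delta4d^2+2\lambda r_n(\bM)+2\nu\eps\tau .
\end{align*}
Substituting $4\sqrt h\,d\le\delta d^2/8+32h/\delta$ and $\eps\tau=8N/\delta$ gives \eqref{fine}. \hfill$\square$

\section{Proof of Corollary 1}
Every choice in Table~\ref{tab} satisfies $\lambda r(\tau)\ge\eps\tau$. For LSP with choice (a), this uses $\log(1+u)\ge u/2$ on $[0,1]$. Since $R(\hX)\le1$ and $\min(1,x+y)\le x+\sqrt y$ for $x,y\ge0$, inequality \eqref{fine} gives
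\begin{equation}\label{norm}
R(\hX)\le\frac{16\lambda r_n(\bM)}{\delta mn}+\frac{128\nu N}{\delta^2mn}+\frac{16}\delta\sqrt{\frac h{mn}} .
\end{equation}

(a) In each case $\lambda r(x)\le2\eps x$, so $16\lambda r_n(\bM)\le32\eps t\le91t\sqrt N$. Also $\nu N\le t\sqrt N$. Insert these in \eqref{norm} and use $\sqrt N\le\sqrt m+\sqrt n$. When $\nu=0$, the only term containing $\delta^2$ vanishes.

(b) For TNN, $r_n(\bM)=0$ and $\nu=q$. For capped $\ell_1$, $\nu=0$ and $\lambda r_n(\bM)\le q\eps\tau$. For LSP, $\nu=0$ and $\sigma_1(\bM)\le\sqrt{mn}\le\tau^2$. Since $\mu\le1$, we have $1+\tau^2/\mu\le(1+\tau/\mu)^2$, so $r(\tau^2)\le2r(\tau)$ and $\lambda r_n(\bM)\le2q\eps\tau$. In all three cases the first two terms of \eqref{norm} sum to at most $256qN/(\delta^2mn)$. \hfill$\square$

\end{document}
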